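# A SHORT PROOF OF EXISTENCE AND UNIQUENESS FOR AN INFINITE DIMENSIONAL PERIODIC RICCATI EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Da Prato's theorem that a periodic Riccati equation in a Hilbert space, with bounded control and cost operators, has a nonnegative periodic solution under stabilizability and at most one under detectability. The solution is weakly continuous. It is strongly continuous if the adjoint evolution operator is, and an example shows that this proviso cannot be omitted.

**Key words.** periodic control, Riccati equation, policy iteration

**AMS subject classifications.** 49N10, 49N20, 93C25

## 1. Introduction

The periodic linear quadratic problem asks for the minimum of

$$J=\frac12\int_0^\tau[\langle My,y\rangle+\langle Nu,u\rangle]\,dt \tag{1.1}$$

among the Hilbert space valued pairs $(y,u)$ such that

$$y'=A(t)y+B(t)u+f(t),\qquad y(0)=y(\tau). \tag{1.2}$$

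Its solution in feedback form depends on a nonnegative periodic solution of

$$Q'+A^*Q+QA-QBN^{-1}B^*Q+M=0. \tag{1.3}$$

Da Prato [4, Thms. 3.3 and 3.8] showed that stabilizability gives existence of such a solution and that detectability gives uniqueness. See [5] for nonperiodic coefficients and [12] for a recent application.

The existence proof in [4] needs the solvability of the nonlinear final value problem for (1.3), a comparison theorem, and continuity with respect to the final value. Uniqueness needs a decay estimate of Datko type, and the identities used are justified by Yosida approximation. The other usual approach is Kleinman's iteration [9], adapted to periodic matrices in [8] and to very general autonomous systems in [10]. There one proves at every step that the new feedback is stabilizing.

We also use Kleinman's iteration, but we keep track only of the cost of each feedback. A single identity then shows that the iteration can be continued, that it decreases, and that its limit solves (1.3). This identity and the one needed for uniqueness are cases of an elementary linear lemma. Thus existence and uniqueness require no final value problem, no approximation of $A$, no stability of the iterates and no argument of Datko type.

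Section 2 fixes the setting and § 3 contains the proof. In § 4 we recover the optimal feedback of [4] from the same lemma, and give the example concerning strong continuity.

## 2. Notation and hypotheses

The state space $H$ and the control space $U$ are real or complex Hilbert spaces. We write $\Sigma(H)$ for the bounded self-adjoint operators on $H$ and $\Sigma^+(H)$ for the nonnegative ones. For a family of operators $T(t)$ we put $\|T\|=\sup_t\|T(t)\|$.

We call $T$ *measurable* if all the functions $T(\cdot)x$ and $T^*(\cdot)x$ are strongly measurable. Weakly continuous families are measurable, by Pettis' theorem. Sums, products and adjoints of bounded measurable families are measurable.

The standing hypotheses are the following.

(2.1) $A$ has a $\tau$-periodic evolution operator. That is, $U_A(t,s)\in L(H)$ is strongly continuous on $\{s\le t\}$, and for $s\le\sigma\le t$
$$U_A(s,s)=I,\qquad U_A(t,\sigma)U_A(\sigma,s)=U_A(t,s)=U_A(t+\tau,s+\tau).$$

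(2.2) The families $B(t)\in L(U,H)$, $M(t)\in\Sigma^+(H)$ and $N(t)\in\Sigma^+(U)$ are strongly continuous and $\tau$-periodic, and $N(t)\ge\varepsilon I$ for some $\varepsilon>0$.

The families $\sqrt M$ and $N^{\pm1/2}$ are then strongly continuous. Replacing $B$ by $BN^{-1/2}$, each control $u$ by $N^{1/2}u$ and each feedback $K$ by $N^{1/2}K$, *we take $N=I$ in all computations.*

Evolution equations are understood in the mild sense. We use the standard fact on bounded perturbations, obtained by successive approximations (see [3], [7]). If $D(t)\in L(H)$ is bounded and measurable, there is an evolution operator $U_{A+D}$, periodic if $D$ is, such that for locally square integrable $g$ the equation

$$y(t)=U_A(t,s)x+\int_s^tU_A(t,\sigma)[D(\sigma)y(\sigma)+g(\sigma)]\,d\sigma$$

has the unique continuous solution

$$y(t)=U_{A+D}(t,s)x+\int_s^tU_{A+D}(t,\sigma)g(\sigma)\,d\sigma. \tag{2.3}$$

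A term $Dy$ can therefore be moved freely between the operator and the forcing term.

The next condition is used only to pass from weak to strong continuity of $Q$:

(2.4) For all $t$ and $x$, the map $s\mapsto U_A^*(t,s)x$ is continuous on $(-\infty,t]$.

It is not listed in [4], but the strong continuity asserted there requires some condition of this kind. See Remark 3.6 and Example 4.3.

## 3. Periodic solutions of the Riccati equation

Let $L=A+D$ be as above, and let $F(t)\in\Sigma(H)$ be bounded and measurable. We say that $P:\mathbb R\to\Sigma(H)$ solves $P'+L^*P+PL+F=0$ if, for all $s\le t$ and $x\in H$,

$$\langle P(s)x,x\rangle=\langle P(t)U_L(t,s)x,U_L(t,s)x\rangle+\int_s^t\langle F(\sigma)U_L(\sigma,s)x,U_L(\sigma,s)x\rangle\,d\sigma. \tag{3.1}$$

The right side is continuous in $s$, so $P$ is automatically weakly continuous.

A *periodic solution* of (1.3) is a bounded, measurable, $\tau$-periodic map $Q:\mathbb R\to\Sigma^+(H)$ that satisfies (3.1) with $L=A$ and $F=M-QBN^{-1}B^*Q$. By polarization and the evolution property, this is equivalent to the integral equation [4, (3.3)] on $[0,\tau]$ with $Q(0)=Q(\tau)$. We do not require strong continuity in advance.

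**LEMMA 3.1.** *Let $P$ satisfy (3.1), and let $y'=Ly+g$ on $[s,t]$, where $g\in L^2(s,t;H)$. Then*

$$\big[\langle Py,y\rangle\big]_s^t+\int_s^t\langle Fy,y\rangle\,d\sigma=2\operatorname{Re}\int_s^t\langle Py,g\rangle\,d\sigma. \tag{3.2}$$

*Proof.* On $H\times L^2(s,t;H)$ consider the bounded Hermitian form

$$b\big((\xi,z),(\eta,w)\big)=\langle P(t)\xi,\eta\rangle+\int_s^t\langle Fz,w\rangle\,d\rho .$$

For $\sigma\in[s,t]$ put $E(\sigma)x=\big(U_L(t,\sigma)x,\ \mathbf 1_{[\sigma,t]}U_L(\cdot,\sigma)x\big)$. Then $E$ is strongly continuous, and (3.1) says that $b(E(\sigma)x,E(\sigma)x')=\langle P(\sigma)x,x'\rangle$. By (2.3),

$$Y(\sigma):=E(s)y(s)+\int_s^\sigma E(\rho)g(\rho)\,d\rho=(0,\mathbf 1_{[s,\sigma]}\,y)+E(\sigma)y(\sigma).$$

This is the trajectory obtained by switching off $g$ at time $\sigma$. Since $(0,\mathbf 1_{[s,\sigma]}y)$ is $b$-orthogonal to the range of $E(\sigma)$, and $Y'=Eg$ almost everywhere, we have

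$$b(Y,Y)=\int_s^\sigma\langle Fy,y\rangle\,d\rho+\langle P(\sigma)y(\sigma),y(\sigma)\rangle,\qquad b(Y,Y')=\langle P(\sigma)y(\sigma),g(\sigma)\rangle .$$

As $Y$ is absolutely continuous, (3.2) follows by integrating $\frac{d}{d\sigma}b(Y,Y)=2\operatorname{Re}b(Y,Y')$. □

We denote the cost of a pair $(y,u)$ on $[s,t]$ by

$$C_s^t(y,u)=\int_s^t[\langle My,y\rangle+\|u\|^2]\,d\sigma .$$

Existence is proved under the stabilizability hypothesis of [4]:

(3.3) For some strongly continuous $\tau$-periodic $K(t)\in L(H,U)$ and some $\mu,\omega>0$, one has $\|U_{A-BK}(t,s)\|\le\mu e^{-\omega(t-s)}$ for $s\le t$.

**THEOREM 3.2.** *Under (2.1), (2.2) and (3.3), equation (1.3) has a periodic solution. Every periodic solution is weakly continuous, and is strongly continuous if (2.4) holds.*

*Proof.* Call a bounded, measurable, $\tau$-periodic feedback $K$ *admissible* if there is $\gamma$ such that, for all $s$ and $x$,

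$$C_s^\infty(y,-Ky)\le\gamma\|x\|^2,\qquad\text{where } y=U_{A-BK}(\cdot,s)x .$$

The left side is then a quadratic form $\langle P_K(s)x,x\rangle$, with $P_K$ nonnegative, bounded and $\tau$-periodic. Splitting the integral at $t$ shows that $P_K$ satisfies (3.1) with $L=A-BK$ and $F=M+K^*K$.

The feedback in (3.3) is admissible; call it $K_0$. Given an admissible $K_n$, set

$$P_n=P_{K_n},\qquad K_{n+1}=B^*P_n .$$

If $y'=Ay+Bu$, apply Lemma 3.1 with $L=A-BK_n$ and $g=B(u+K_ny)$. Completing squares, we obtain

$$\big[\langle P_ny,y\rangle\big]_s^t+C_s^t(y,u)=\int_s^t\big[\|u+K_{n+1}y\|^2-\|(K_n-K_{n+1})y\|^2\big]\,d\sigma. \tag{3.4}$$

First take $y=U_{A-BK_{n+1}}(\cdot,s)x$ and $u=-K_{n+1}y$. The right side of (3.4) is nonpositive and $P_n(t)\ge0$, so $C_s^t(y,u)\le\langle P_n(s)x,x\rangle$ for all $t\ge s$. Hence $K_{n+1}$ is admissible and

$$0\le P_{n+1}\le P_n .$$

Consequently $P_n(t)$ converges strongly for each $t$. The limit $Q$ is nonnegative, bounded, measurable and $\tau$-periodic. The $K_n$ are uniformly bounded, and $K_n(t)\to B^*(t)Q(t)$ strongly.

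Next take $y=U_A(\cdot,s)x$ and $u=0$, which do not depend on $n$. By dominated convergence, (3.4) becomes

$$\big[\langle Qy,y\rangle\big]_s^t+\int_s^t\langle My,y\rangle\,d\sigma=\int_s^t\|B^*Qy\|^2\,d\sigma .$$

This is (3.1) with $L=A$ and $F=M-QBB^*Q$, so $Q$ is a periodic solution.

Weak continuity was noted after (3.1). For any periodic solution, polarization gives

$$Q(s)x=U_A^*(t,s)Q(t)U_A(t,s)x+\int_s^tU_A^*(\sigma,s)F(\sigma)U_A(\sigma,s)x\,d\sigma .$$

Under (2.4) this is continuous in $s$, again by dominated convergence. □

*Remark* 3.3. The iteration is that of [9]. For evolution operators on a finite interval it appears in [3], and an autonomous form of (3.4) is [10, (18)]. That improving a policy needs no stability when costs are nonnegative is a familiar idea in discrete time dynamic programming [11], [2].

We turn to uniqueness. Let $Q$ be a periodic solution and let $y'=Ay+Bu+f$. Lemma 3.1 with $L=A$ and $g=Bu+f$ gives

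$$\big[\langle Qy,y\rangle\big]_s^t+C_s^t(y,u)=\int_s^t\big[\|u+B^*Qy\|^2+2\operatorname{Re}\langle Qy,f\rangle\big]\,d\sigma. \tag{3.5}$$

In the rest of this section we use (3.5) with $f=0$. The detectability hypothesis of [4] reads:

(3.6) For some strongly continuous $\tau$-periodic $G(t)\in L(H)$ and some $\mu_1,\omega_1>0$, one has $\|U_{A-G\sqrt M}(t,s)\|\le\mu_1e^{-\omega_1(t-s)}$ for $s\le t$.

**THEOREM 3.4.** *Under (2.1), (2.2) and (3.6), any two periodic solutions of (1.3) coincide.*

*Proof.* Let $Q$ and $\tilde Q$ be periodic solutions. Fix $s$ and $x$, and put $y=U_{A-BB^*Q}(\cdot,s)x$ and $u=-B^*Qy$. Applying (3.5) to $Q$ and then to $\tilde Q$, we get for all $t\ge s$

$$C_s^t(y,u)\le\langle Q(s)x,x\rangle,\qquad \langle\tilde Q(s)x,x\rangle\le C_s^t(y,u)+\|\tilde Q\|\,\|y(t)\|^2. \tag{3.7}$$

By the first inequality, $g=G\sqrt M\,y+Bu$ belongs to $L^2(s,\infty;H)$. Since $y'=(A-G\sqrt M)y+g$, we have

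$$\|y(t)\|\le\mu_1e^{-\omega_1(t-s)}\|x\|+\mu_1\int_s^te^{-\omega_1(t-\sigma)}\|g(\sigma)\|\,d\sigma. \tag{3.8}$$

Young's inequality gives $y\in L^2(s,\infty;H)$, so $y(t_j)\to0$ along some sequence $t_j\to\infty$. Now (3.7) yields $\tilde Q(s)\le Q(s)$. By symmetry, $Q=\tilde Q$. □

*Remark* 3.5. This is the classical verification argument. For autonomous equations with unbounded control, uniqueness is derived from an identity like (3.5) in [1].

*Remark* 3.6. By (3.5), $\langle Q(s)x,x\rangle$ is the minimum of $C_s^\tau(y,u)+\langle Q(\tau)y(\tau),y(\tau)\rangle$ over the trajectories with $y(s)=x$. The same holds for any solution on $[0,\tau]$ with final value $Q(\tau)$, which must therefore equal $Q$. So, even without (2.4), our solution is strongly continuous whenever the final value problem has strongly continuous solutions. That solvability is the starting point of [4, Prop. 3.1(i)].

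## 4. Dynamic programming

Let $f\in L^2(0,\tau;H)$. We minimize (1.1) over all pairs $(y,u)$ that satisfy (1.2) with $u\in L^2(0,\tau;U)$. If $I-U_A(\tau,0)$ is invertible, as assumed in [4], then $u$ determines $y$, but we do not need this.

Fix a periodic solution $Q$, set $L=A-BN^{-1}B^*Q$, and suppose, as in [4, Thm. 4.3], that

(4.1) $I-U_L(\tau,0)$ is invertible.

Its adjoint is then invertible too. Hence there is exactly one function $r$ with

$$r(s)=U_L^*(\tau,s)r(\tau)+\int_s^\tau U_L^*(t,s)Q(t)f(t)\,dt,\qquad r(0)=r(\tau). \tag{4.2}$$

It is bounded and weakly continuous. By (4.1) and (2.3), there is also exactly one $\bar y$ with

$$\bar y'=L\bar y-BN^{-1}B^*r+f,\qquad \bar y(0)=\bar y(\tau). \tag{4.3}$$

**THEOREM 4.1.** *Assume (2.1) and (2.2), and let $Q$ be a periodic solution satisfying (4.1). The unique optimal pair for (1.1), (1.2) consists of $\bar y$ and*

$$\bar u=-N^{-1}B^*(Q\bar y+r),$$

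*and the minimum equals*

$$\int_0^\tau\Big[\operatorname{Re}\langle f,r\rangle-\tfrac12\|N^{-1/2}B^*r\|^2\Big]\,dt .$$

*Proof.* Let $(y,u)$ satisfy (1.2) and put $v=u+B^*Qy$, so that $y'=Ly+Bv+f$. Formula (2.3) for $y$, Fubini's theorem and (4.2) give

$$\langle r(\tau),y(\tau)\rangle+\int_0^\tau\langle Qf,y\rangle\,dt=\langle r(0),y(0)\rangle+\int_0^\tau\langle r,Bv+f\rangle\,dt .$$

By periodicity, the boundary terms cancel both here and in (3.5) on $[0,\tau]$. Therefore

$$2J=\int_0^\tau\big[\|v\|^2+2\operatorname{Re}\langle r,Bv+f\rangle\big]dt=\int_0^\tau\big[\|v+B^*r\|^2+2\operatorname{Re}\langle f,r\rangle-\|B^*r\|^2\big]dt .$$

Only the first term of the last integrand depends on the pair. It vanishes exactly when $v=-B^*r$, which by (4.3) means $(y,u)=(\bar y,\bar u)$. □

*Remark* 4.2. Detectability implies (4.1). Only here do we use Datko's argument [6], which also underlies [4, Lemma 3.6]. By (3.7), the function $g$ in (3.8) has $L^2$ norm at most a constant times $\|x\|$. So the $L^2$ norm and the supremum of $U_L(\cdot,s)x$ on $[s,\infty)$ are both at most $c\|x\|$, with $c$ independent of $s$. Hence

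$$t\,\|U_L(t,0)x\|^2=\int_0^t\|U_L(t,\sigma)U_L(\sigma,0)x\|^2\,d\sigma\le c^4\|x\|^2 .$$

Thus $\|U_L(\tau,0)^k\|\to0$, and $U_L(\tau,0)$ has spectral radius less than $1$.

*Example* 4.3. Without (2.4), the periodic solution can fail to be strongly continuous. This can happen even when the Yosida approximations converge as required in [4, (2.5)(iii)].

Let $H=U$ be the complex space $\ell^2$, with basis $e_0,e_1,\dots$. Take $\tau=1$ and $B=M=N=I$. For $k\ge1$ put $\Pi_kx=x_k(e_0+e_k)$. Then $\Pi_k^2=\Pi_k$, $\|\Pi_k\|=\sqrt2$, and $\Pi_j\Pi_k=0$ for $j\ne k$.

Choose a continuous $\varphi\ge0$ on $\mathbb R$, supported in $[0,1]$, with integral $2\pi$. The function $\alpha_k(t)=2^k\varphi(2^k(1-t)-1)$ has integral $2\pi$ and is supported in $I_k=[1-2^{1-k},1-2^{-k}]$. For $0\le s\le t\le1$ define

$$A(t)=\sum_k i\alpha_k(t)\Pi_k,\qquad U_A(t,s)=I+\sum_k\Big(\exp\int_s^t i\alpha_k\,d\sigma-1\Big)\Pi_k, \tag{4.4}$$

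and extend both periodically. At most two terms of the last sum are nonzero, and $U_A(1,0)=I$. So $U_A$ is uniformly bounded. It is continuous on each $e_k$, hence strongly continuous. Thus (2.1) and (2.2) hold, and so do (3.3) and (3.6), with $K=G=I$.

The Yosida approximation $A_n$ and its evolution operator are given by (4.4) with $i\alpha_k$ replaced by $\beta_{kn}=in\alpha_k/(n-i\alpha_k)$. We have

$$\operatorname{Re}\beta_{kn}\le0,\qquad|\beta_{kn}|\le n,\qquad|\beta_{kn}-i\alpha_k|\le\alpha_k^2/n .$$

Since $\Pi_k\to0$ strongly, $A_n$ is bounded and strongly continuous. Moreover,

$$\Big|\exp\int_{I_k}\beta_{kn}\,d\sigma-1\Big|\le\min\big\{n2^{-k},\ \|\varphi\|_{L^2}^2\,2^k/n\big\},$$

and the sum of these bounds over $k$ is bounded independently of $n$. An interval $[s,t]$ covers at most two of the $I_k$ only partly, and their coefficients have modulus at most $2$. Hence $U_{A_n}(t,s)$ is bounded uniformly in $n$ and $0\le s\le t\le1$. It converges to $U_A(t,s)$, uniformly in $(t,s)$, on each $e_k$ and therefore on each $x$. By dominated convergence, the solutions of $z_n'=A_nz_n+g$, $z_n(0)=x$, converge uniformly on $[0,1]$ to the mild solution for $A$.

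Let $Q$ be the unique periodic solution. By the first inequality in (3.7), $\langle Q(1)e_0,e_0\rangle>0$. Choose $t_k\in I_k$ with $\int_{t_k}^1\alpha_k\,d\sigma=\pi$, so that $U_A(1,t_k)=I-2\Pi_k$. The polarized form of (3.1) gives

$$\langle Q(t_k)e_0,e_k\rangle=-\langle Q(1)e_0,\,e_k+2e_0\rangle+O(1-t_k)\longrightarrow-2\langle Q(1)e_0,e_0\rangle\ne0 .$$

Since $e_k\to0$ weakly, $Q(t_k)e_0$ does not converge in norm, although $t_k\to1$. □
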